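\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gmin}[1]{\gamma^{#1}_{\min}}
\newcommand{\gmax}[1]{\gamma^{#1}_{\max}}

\title{Short proofs of error and eigenvalue bounds for randomized inexact block triangular preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang and Huang precondition double saddle-point systems by a block triangular matrix whose last diagonal block uses a rank-$k$ Nystr\"om approximation of a symmetric, possibly indefinite, matrix. Order the eigenvalues $\lambda_i$ of that matrix by decreasing modulus. Their main theorem bounds the expected approximation error for a Gaussian sketch, assuming $\lambda_k\neq0$ and conditioning on an event $\Psi$ on which the sketched tail of the spectrum is small. We prove this theorem in a few lines by recovering the whole error from its trailing block. Under the same hypotheses the argument gives the stronger bound $|\lambda_k|+2|\lambda_{k+1}|$, valid for every sketch in $\Psi$. We also bound the probability of $\Psi$ explicitly. Their two eigenvalue theorems are treated, under their normalization of the inexact blocks, by one scalar identity. Two inequalities in those theorems are false as stated: the lower bound for real eigenvalues and the bound for imaginary parts. We give counterexamples and corrected bounds for these two, and prove the others at full strength.
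\end{abstract}

\noindent\textbf{AMS classification.} 65F08, 65F10, 65F55.

\section{Introduction}\label{sec:intro}

Discretized optimal control problems for partial differential equations often lead to linear systems with the double saddle-point matrix
\begin{equation}\label{eq:A}
\calA=\begin{pmatrix}A&0&B^T\\0&E&C\\B&C^T&0\end{pmatrix};
\end{equation}
see \cite{RDW}. Throughout, $n\ge m\ge p$, the blocks $A\in\R^{n\times n}$ and $E\in\R^{p\times p}$ are symmetric positive definite (SPD), and $B\in\R^{m\times n}$ and $C\in\R^{p\times m}$ have full row rank. Liang and Huang \cite{LH} proposed the preconditioner
\begin{equation}\label{eq:P}
\calP=\begin{pmatrix}\widehat A&0&0\\0&\widehat E&C\\0&0&-Q\end{pmatrix},
\end{equation}
in which the SPD matrices $\widehat A$, $\widehat E$ and $Q$ approximate $A$, $E$ and $BA^{-1}B^T+C^TE^{-1}C$.

To build $Q$, they replace $E$ by its diagonal $E_D$ and approximate the symmetric remainder $\Delta_E=C^T(E^{-1}-E_D^{-1})C$ from a sketch $\Omega\in\R^{m\times k}$, where $1\le k<m$. The error they analyze is the Nystr\"om residual
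\begin{equation}\label{eq:err}
\calE=\Delta_E-\Delta_E\Omega\,(\Omega^T\Delta_E\Omega)^{\dagger}\,\Omega^T\Delta_E ,
\end{equation}
which corresponds to exact solves and no regularization in their algorithm. Write $\Delta_E=U\Lambda U^T$ with $U=(U_1\ U_2)$ orthogonal and $\Lambda=\diag(\Lambda_1,\Lambda_2)=\diag(\lambda_1,\dots,\lambda_m)$. Here $|\lambda_1|\ge\dots\ge|\lambda_m|$, and $U_1$ and $\Lambda_1$ have $k$ columns. Put $\Omega_i=U_i^T\Omega$ and, when $\Omega_1$ is nonsingular,
\begin{equation}\label{eq:KLF}
K=\Omega_2\Omega_1^{-1},\qquad L=|\Lambda_2|^{1/2},\qquad F=LK .
\end{equation}
Let $\Psi$ be the event that $\Omega_1$ is nonsingular and $\|F\|^2\le\frac12|\lambda_k|$. The result that we take as the main theorem of \cite{LH} is its Theorem~3.1: if $\lambda_k\ne0$ and $\Omega$ is standard Gaussian, then
\begin{equation}\label{eq:LH}
\mathbb E\bigl[\,\|\calE\|\;\big|\;\Psi\,\bigr]\le|\lambda_k|+2\sqrt2\,\bigl\||\Lambda_2|^{1/2}\bigr\|\sqrt{|\lambda_k|}+2\|\Lambda_2\| .
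\end{equation}

For positive semidefinite matrices, Gittens and Mahoney \cite{GM}, building on Halko, Martinsson and Tropp \cite{HMT}, proved $\|\calE\|\le\|\Lambda_2\|+\|F\|^2$. Their argument needs a square root of the matrix. Nakatsukasa and Park \cite{NP} analyzed a projected Nystr\"om approximation of indefinite matrices by means of an oblique projector identity from \cite{N}, and they conditioned on a Frobenius-norm analogue of $\Psi$. Chen et al.\ \cite{CNNP} handle indefiniteness by changing the core matrix, so their bounds concern a different approximation. The proof of \eqref{eq:LH} in \cite{LH}, the only one we know, follows the route of \cite{NP}. It uses three preparatory lemmas and a Neumann series, computes the four blocks of the error, and estimates each block separately.

Liang and Huang also bound the real and the nonreal eigenvalues of $\calP^{-1}\calA$ \cite[Theorems~2.1 and~2.2]{LH}. Bounds for double saddle-point matrices in terms of roots of cubics appear earlier in \cite{BG,BBMH,BMPP,BFM}. For real eigenvalues, \cite{LH} locates the extreme roots with an optimization lemma of Bergamaschi et al.\ \cite{BMPP}. For nonreal eigenvalues it uses a separate splitting into symmetric and skew-symmetric parts.

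This paper does the following.
\begin{itemize}
\item We prove \eqref{eq:LH} under its original hypotheses from one factorization of $\calE$. The proof is deterministic and removes the middle term: $\|\calE\|\le|\lambda_k|+2|\lambda_{k+1}|$ everywhere on $\Psi$. A separate short argument bounds $\mathbb P(\Psi)$ with an explicit constant.
\item Assuming, as \cite{LH} does, that $1$ lies between the extreme eigenvalues of $\widehat E^{-1}E$, we derive all eigenvalue bounds from one scalar identity. They imply the upper bound for real eigenvalues and both bounds for real parts in \cite{LH}.
\item The other two eigenvalue inequalities of \cite{LH} cannot be proved as stated, because they are false. We give counterexamples, and our corrected bounds are attained in them.
\end{itemize}

Section~\ref{sec:spec} treats the spectrum of $\calP^{-1}\calA$. Section~\ref{sec:rand} proves the main theorem and does not depend on Section~\ref{sec:spec}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:concl} concludes. No result of \cite{LH} is used in the proofs.

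As for notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_{\min}$ and $\sigma_{\max}$ are extreme singular values, ${}^\dagger$ is the pseudoinverse, and ${}^*$ is the conjugate transpose. Absolute values of diagonal matrices are taken entrywise. A semicolon stacks blocks vertically, as in $(I;K)$.

\section{Spectral analysis of the block triangular preconditioner}\label{sec:spec}

In this section $\widehat A$, $\widehat E$ and $Q$ are arbitrary SPD matrices. Following \cite{LH}, set
\[
\widetilde A=\widehat A^{-\frac12}A\widehat A^{-\frac12},\quad
\widetilde E=\widehat E^{-\frac12}E\widehat E^{-\frac12},\quad
\bar B=Q^{-\frac12}B\widehat A^{-\frac12},\quad
\bar C=\widehat E^{-\frac12}CQ^{-\frac12}.
\]
For $X=A,E,B,C$, let $\gmin X$ and $\gmax X$ be the extreme eigenvalues of $\widetilde A$, $\widetilde E$, $\bar B\bar B^T$ and $\bar C^T\bar C$, respectively. All are positive except possibly $\gmin C$, which is nonnegative. We assume
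\begin{equation}\label{eq:norm}
\gmin E\le1\le\gmax E .
\end{equation}
This is weaker than the standing assumption of \cite{LH}, which is $\gmin A<1<\gmax A$ and $\gmin E<1<\gmax E$.

Multiplying $\calA-\lambda\calP$ on both sides by $\diag(\widehat A,\widehat E,Q)^{-1/2}$ shows that $\lambda$ is an eigenvalue of $\calP^{-1}\calA$ exactly when some $(x;y;z)\neq0$ satisfies
\begin{equation}\label{eq:eig}
(\widetilde A-\lambda I)x=-\bar B^Tz,\qquad
(\widetilde E-\lambda I)y=-(1-\lambda)\bar Cz,\qquad
\bar Bx+\bar C^Ty=-\lambda z .
\end{equation}
We eliminate $x$ and $y$, as is done in \cite{LH}; see also \cite{BMPP,BFM}. We keep the resulting sums rather than replace them by Rayleigh quotients, so that the identity also holds for nonreal $\lambda$.

\begin{lem}\label{lem:scalar}
Let $a_1,\dots,a_n$ and $e_1,\dots,e_p$ be the eigenvalues of $\widetilde A$ and $\widetilde E$. If $\lambda$ is an eigenvalue of $\calP^{-1}\calA$ different from all of them, then
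\begin{equation}\label{eq:scalar}
\lambda=\sum_i\frac{u_i}{a_i-\lambda}+\sum_j v_j\,\frac{1-\lambda}{e_j-\lambda}
\end{equation}
for some $u_i,v_j\ge0$ with $\sum_iu_i\in[\gmin B,\gmax B]$ and $\sum_jv_j\in[\gmin C,\gmax C]$.
\end{lem}

\begin{proof}
The first two equations of \eqref{eq:eig} determine $x$ and $y$ from $z$. Hence $z\ne0$, and we may take $\|z\|=1$. The third equation, multiplied by $z^*$, becomes
\[
\lambda=z^*\bar B(\widetilde A-\lambda I)^{-1}\bar B^Tz+(1-\lambda)\,z^*\bar C^T(\widetilde E-\lambda I)^{-1}\bar Cz .
\]
Let $u_i$ and $v_j$ be the squared moduli of the coordinates of $\bar B^Tz$ and $\bar Cz$ in orthonormal eigenbases of $\widetilde A$ and $\widetilde E$. Then \eqref{eq:scalar} holds, with $\sum_iu_i=\|\bar B^Tz\|^2$ and $\sum_jv_j=\|\bar Cz\|^2$.
\end{proof}

\subsection{Estimates for real eigenvalues}

The bounds of \cite{LH} involve the monic cubic
\begin{equation}\label{eq:cubic}
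q(\lambda;\gamma_A,\gamma_B,\gamma_C,\gamma_E)
=(\lambda-\gamma_A)(\lambda-\gamma_E)\Bigl(\lambda-\frac{\gamma_B}{\gamma_A-\lambda}-\gamma_C\,\frac{1-\lambda}{\gamma_E-\lambda}\Bigr).
\end{equation}
Denote its least and greatest real roots by $\mu_l$ and $\mu_u$, regarded as functions of the four parameters. Thus $q<0$ to the left of $\mu_l$ and $q>0$ to the right of $\mu_u$. Put
\[
\nu_l=\mu_l(\gmax A,\gmin B,\gmin C,\gmax E),\qquad
\nu_u=\mu_u(\gmin A,\gmin B,\gmax C,\gmax E).
\]

\begin{theorem}\label{thm:real}
Under \eqref{eq:norm}, every real eigenvalue $\lambda$ of $\calP^{-1}\calA$ satisfies
\[
\min\{\gmin A,\gmin E,\nu_l\}\le\lambda\le\max\{\gmax A,\gmax E,\nu_u\}.
\]
\end{theorem}

\begin{proof}
If $\lambda<\min\{\gmin A,\gmin E\}$, then $\lambda<1$, and termwise estimation of \eqref{eq:scalar} gives
\[
\lambda\ge\frac{\gmin B}{\gmax A-\lambda}+\gmin C\,\frac{1-\lambda}{\gmax E-\lambda}.
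\]
By \eqref{eq:cubic} this says $q(\lambda;\gmax A,\gmin B,\gmin C,\gmax E)\ge0$, so $\lambda\ge\nu_l$.

If $\lambda>\max\{\gmax A,\gmax E\}$, then $\lambda>1$, and \eqref{eq:scalar} gives
\[
\lambda\le-\frac{\gmin B}{\lambda-\gmin A}+\gmax C\,\frac{\lambda-1}{\lambda-\gmax E}.
\]
This says $q(\lambda;\gmin A,\gmin B,\gmax C,\gmax E)\le0$, so $\lambda\le\nu_u$.
\end{proof}

\begin{rem}
The interval asserted in \cite[Theorem~2.1]{LH} has the endpoints
\begin{align}
&\min\bigl\{\gmin B/\gmax A,\ \gmin E,\ \nu_l,\ \mu_l(\gmax A,\gmin B,\gmin C,\gmin E)\bigr\},\label{eq:LHlow}\\
&\max\bigl\{\gmax A,\ \gmax E,\ \nu_u,\ \mu_u(\gmin A,\gmin B,\gmax C,\gmin E)\bigr\}.\label{eq:LHup}
\end{align}
Theorem~\ref{thm:real} implies the upper bound \eqref{eq:LHup}. It implies the lower bound once $\gmin A$ is added to the minimum in \eqref{eq:LHlow}. That term occurs in \cite[Lemma~2.1]{LH} but is missing from the theorem there. Example~\ref{ex:real} shows that the bound fails without it.
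\end{rem}

\subsection{Estimates for nonreal eigenvalues}

We now take the real and imaginary parts of \eqref{eq:scalar}. This is a standard step, used for a different triangular preconditioner in \cite{BFM}.

\begin{theorem}\label{thm:nonreal}
Under \eqref{eq:norm}, every nonreal eigenvalue $\lambda$ of $\calP^{-1}\calA$ satisfies
\[
0<\Re(\lambda)\le\max\{\gmax A,\gmax E+\gmax C\},\qquad
\Im(\lambda)^2\le\gmax B+(1-\gmin E)\gmax C .
\]
\end{theorem}

\begin{proof}
Write $\lambda=s+\mathrm it$ with $t\neq0$, and note that $\frac{1-\lambda}{e_j-\lambda}=1+\frac{1-e_j}{e_j-\lambda}$. The imaginary part of \eqref{eq:scalar}, divided by $t$, is
\[
1=\sum_i\frac{u_i}{|a_i-\lambda|^2}+\sum_j\frac{(1-e_j)v_j}{|e_j-\lambda|^2}
\le\frac{\gmax B+(1-\gmin E)\gmax C}{t^2},
\]
which is the second claim. The real part is
\[
s=\sum_i\frac{u_i(a_i-s)}{|a_i-\lambda|^2}+\sum_jv_jr_j,\qquad
r_j=\Re\Bigl(\frac{1-\lambda}{e_j-\lambda}\Bigr)=\frac{(1-s)(e_j-s)+t^2}{|e_j-\lambda|^2}.
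\]
If $s\le0$, the right side is positive, which is impossible. If $s>\max\{\gmax A,\gmax E+\gmax C\}$, the first sum is negative. Also $|1-e_j|\le\gmax E$ by \eqref{eq:norm}, so
\[
r_j\le1+\frac{|1-e_j|}{s-e_j}\le\frac{s}{s-\gmax E}.
\]
Hence $s<\gmax C\,s/(s-\gmax E)<s$, which is again impossible.
\end{proof}

\begin{rem}
In \cite[Theorem~2.2]{LH} the real parts are placed in an interval whose left endpoint is at most $0$ and whose right endpoint is $\max\{\gmax A,\gmax E+\gmax C\}+\frac12\sigma_{\max}(\bar B^T\bar C^T)$. Theorem~\ref{thm:nonreal} implies this. The same theorem of \cite{LH} asserts
\begin{equation}\label{eq:LHim}
|\Im(\lambda)|\le\kappa:=\max\Bigl\{\tfrac12\sqrt{\gmax B\gmax C},\ \sqrt{\gmax B},\ \sqrt{\gmax C}\Bigr\}.
\end{equation}
The proof there replaces $(\|x\|+\|y\|+\|z\|)^2$ by $1$ for a unit vector $(x;y;z)$ \cite[Lemma~2.7]{LH}, and \eqref{eq:LHim} is false. Theorem~\ref{thm:nonreal} gives $|\Im(\lambda)|\le\sqrt2\,\kappa$. Example~\ref{ex:imag} shows that the factor $\sqrt2$ cannot be lowered.
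\end{rem}

\section{Error of the randomized construction of \texorpdfstring{$Q$}{Q}}\label{sec:rand}

We return to the residual \eqref{eq:err}, with the notation \eqref{eq:KLF}. Only the symmetry of $\Delta_E$ is used, so the results apply equally to the corresponding remainder for $BA^{-1}B^T$.

It is well known that a Nystr\"om residual is a generalized Schur complement and vanishes on the range of the sketch; see \cite{MT}. The projector identity of \cite{N,NP,LH} uses this fact on one side of the residual. We use it on both sides, through the following elementary observation.

\begin{lem}\label{lem:block}
If a symmetric matrix $M=\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right)$ satisfies $M\,(I;K)=0$, then
\[
M=\begin{pmatrix}-K^T\\I\end{pmatrix}M_{22}\begin{pmatrix}-K&I\end{pmatrix}.
\]
\end{lem}

\begin{proof}
The second block row gives $M_{21}=-M_{22}K$, so $M_{12}=-K^TM_{22}$ by symmetry. The first block row then gives $M_{11}=-M_{12}K=K^TM_{22}K$.
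\end{proof}

\begin{theorem}\label{thm:main}
Let $\Delta_E$ be symmetric with $\lambda_k\ne0$. If $\Omega_1$ is nonsingular and $\|F\|^2<|\lambda_k|$, then
\begin{equation}\label{eq:main}
\|\calE\|\le\frac{|\lambda_k|}{|\lambda_k|-\|F\|^2}\,\bigl(|\lambda_{k+1}|+\|F\|^2\bigr).
\end{equation}
In particular, $\|\calE\|\le|\lambda_k|+2|\lambda_{k+1}|$ on $\Psi$. For a standard Gaussian $\Omega$, therefore,
\[
\mathbb E\bigl[\,\|\calE\|\;\big|\;\Psi\,\bigr]\le|\lambda_k|+2\|\Lambda_2\|,
\]
and \eqref{eq:LH} holds.
\end{theorem}

\begin{proof}
An orthogonal change of basis reduces the claim to $U=I$. Then $\Omega=X\Omega_1$ with $X=(I;K)$. Write $\Lambda_2=LJL$, where $J$ is diagonal with entries $\pm1$. The matrix
\[
\widehat K=X^T\Lambda X=\Lambda_1+F^TJF
\]
has $\sigma_{\min}(\widehat K)\ge|\lambda_k|-\|F\|^2>0$. So $\Omega^T\Lambda\Omega=\Omega_1^T\widehat K\Omega_1$ is nonsingular, and $\Omega_1$ cancels from \eqref{eq:err}:
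\[
\calE=\Lambda-\Lambda X\widehat K^{-1}X^T\Lambda .
\]
This matrix is symmetric, it satisfies $\calE X=0$, and its trailing block is
\[
\Lambda_2-\Lambda_2K\widehat K^{-1}K^T\Lambda_2=L\bigl(J-JF\widehat K^{-1}F^TJ\bigr)L .
\]
Lemma~\ref{lem:block} therefore gives
\begin{equation}\label{eq:factor}
\calE=G\bigl(J-JF\widehat K^{-1}F^TJ\bigr)G^T,\qquad G=\begin{pmatrix}-F^T\\L\end{pmatrix}.
\end{equation}
We have $\|G\|^2=\|FF^T+L^2\|\le\|F\|^2+|\lambda_{k+1}|$. The middle factor has norm at most
\[
1+\frac{\|F\|^2}{|\lambda_k|-\|F\|^2}=\frac{|\lambda_k|}{|\lambda_k|-\|F\|^2}.
\]
This proves \eqref{eq:main}. On $\Psi$ the last fraction is at most $2$, and $2\|F\|^2\le|\lambda_k|$. Finally, $\Psi$ contains a neighborhood of $\Omega=U_1$. It thus has positive Gaussian probability, and we may take the conditional expectation.
\end{proof}

\begin{rem}
Inequality \eqref{eq:main} is the semidefinite bound of \cite{GM} multiplied by $|\lambda_k|/(|\lambda_k|-\|F\|^2)$. Example~\ref{ex:nys} shows that indefinite matrices need this whole factor.
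\end{rem}

The main theorem is now proved. Liang and Huang supplement it with an estimate of $\mathbb P(\Psi)$, obtained from two cited theorems on extreme singular values. We give a direct estimate. It adapts the device of Sankar, Spielman and Teng \cite{SST}, who bound the norm of an inverse by applying it to an independent Gaussian vector.

\begin{theorem}\label{thm:prob}
If $\lambda_k\ne0$ and $\Omega$ is standard Gaussian, then
\[
\mathbb P(\Psi)\ge1-\frac8\pi\sqrt{\frac{2k\,\tr|\Lambda_2|}{|\lambda_k|}} .
\]
\end{theorem}

\begin{proof}
By rotational invariance, $\Omega_1$ and $\Omega_2$ are independent standard Gaussian matrices, and $\Omega_1$ is almost surely nonsingular. Let $g\in\R^k$, $h\in\R^{m-k}$ and $\xi\in\R$ be standard Gaussian, independent of each other and of $\Omega$. The bound on the Gaussian density gives $\mathbb P(|\xi|\le s)\le\sqrt{2/\pi}\,s$ for $s\ge0$. Put $c=\sqrt{\pi/8}$, so that $\mathbb P(|\xi|>c)\ge\frac12$.

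Given $F$, let $w$ be a leading unit right singular vector of $F$. Then $\|Fg\|\ge\|F\|\,|w^Tg|$, and $w^Tg$ is standard Gaussian. Hence, for $\tau>0$,
\begin{equation}\label{eq:probe}
\mathbb P(\|F\|>\tau)\le2\,\mathbb P(\|Fg\|>c\tau).
\end{equation}

The first column of $\Omega_1^{-1}$ is orthogonal to rows $2,\dots,k$ of $\Omega_1$ and has inner product $1$ with row $1$. The reciprocal of its norm is thus the distance from row $1$ to the span of the other rows, which is distributed as $|\xi|$. By rotational invariance, $\|\Omega_1^{-1}g\|$ is distributed as $\|g\|/|\xi|$. Since $\Omega_2$ is independent of $\Omega_1^{-1}g$, the norm of $Fg=L\Omega_2\Omega_1^{-1}g$ is distributed as $\|g\|\,\|Lh\|/|\xi|$. Conditioning on $g$ and $h$, we obtain
\[
\mathbb P(\|Fg\|>c\tau)\le\sqrt{\frac2\pi}\;\frac{\mathbb E\|g\|\;\mathbb E\|Lh\|}{c\tau}\le\frac{4}{\pi\tau}\sqrt{k\,\tr|\Lambda_2|}.
\]
Insert this in \eqref{eq:probe} with $\tau^2=|\lambda_k|/2$.
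\end{proof}

\begin{rem}
The estimate in \cite[Section~3]{LH} assumes $\sqrt{|\lambda_k|/2}\ge t(\sqrt{m-k}+\sqrt k+t)\|L\|$ for some $t>0$. It bounds $1-\mathbb P(\Psi)$ by $c_1/\bigl(t(\sqrt k-\sqrt{k-1})\bigr)$ plus two exponential terms, with unspecified constants. Under that assumption $\tr|\Lambda_2|\le(m-k)\|L\|^2\le|\lambda_k|/(2t^2)$, so Theorem~\ref{thm:prob} gives $1-\mathbb P(\Psi)\le8\sqrt k/(\pi t)$. As $\sqrt k\le1/(\sqrt k-\sqrt{k-1})$, this is their estimate with $c_1=8/\pi$ and without the exponential terms.
\end{rem}

\section{Examples}\label{sec:ex}

The following examples can be checked by hand. In the first two, $\widehat A$, $\widehat E$ and $Q$ are identity matrices, and all the standing assumptions of \cite{LH} hold.

\begin{ex}[The lower bound for real eigenvalues]\label{ex:real}
Let $n=3$, $m=p=2$, and
\[
A=\diag(\tfrac14,2,2),\qquad E=\diag(\tfrac12,2),\qquad B=\begin{pmatrix}0&1&0\\0&0&1\end{pmatrix},\qquad C=I .
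\]
Then $\gmax A=\gmax E=2$, $\gmin E=\frac12$ and $\gmin B=\gmin C=1$. The two cubics in \eqref{eq:LHlow} are
\[
q(\lambda;2,1,1,2)=(\lambda-1)(\lambda-2)^2,\qquad
q(\lambda;2,1,1,\tfrac12)=(\lambda-1)(\lambda^2-\tfrac52\lambda+\tfrac52).
\]
Both have least real root $1$, so \eqref{eq:LHlow} equals $\frac12$. But the first coordinate vector is an eigenvector of $\calP^{-1}\calA$ with eigenvalue $\frac14$. This eigenvalue violates \eqref{eq:LHlow} and attains the lower bound of Theorem~\ref{thm:real}.
\end{ex}

\begin{ex}[The bound for imaginary parts]\label{ex:imag}
Let $n=m=p=2$ and $0<\varepsilon<1$. Take $A=E=\diag(\varepsilon,2)$ and $B=C=\sqrt\varepsilon\,I$. The first coordinates of $x$, $y$ and $z$ decouple from the others, and on them $\calP^{-1}\calA$ acts as
\[
\begin{pmatrix}\varepsilon&0&\sqrt\varepsilon\\ \varepsilon&2\varepsilon&\sqrt\varepsilon\\-\sqrt\varepsilon&-\sqrt\varepsilon&0\end{pmatrix}.
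\]
The characteristic polynomial is $(\lambda-\varepsilon)(\lambda^2-2\varepsilon\lambda+2\varepsilon)$, so $\varepsilon\pm\mathrm i\sqrt{2\varepsilon-\varepsilon^2}$ are eigenvalues. They attain the bound $\Im(\lambda)^2\le\varepsilon+(1-\varepsilon)\varepsilon$ of Theorem~\ref{thm:nonreal}. Here $\kappa=\sqrt\varepsilon$, so $|\Im(\lambda)|/\kappa=\sqrt{2-\varepsilon}$. This ratio exceeds $1$, contrary to \eqref{eq:LHim}, and tends to $\sqrt2$ as $\varepsilon\to0$.
\end{ex}

\begin{ex}[Equality in the error bound]\label{ex:nys}
Let $m=2$, $k=1$ and $\Delta_E=\diag(\alpha,-\beta)$ with $\alpha\ge\beta>0$. Take $\Omega=(1;t)$ with $\|F\|^2=\beta t^2<\alpha$. Then
\[
\calE=-\frac{\alpha\beta}{\alpha-\beta t^2}\begin{pmatrix}t^2&-t\\-t&1\end{pmatrix},\qquad
\|\calE\|=\frac{\alpha(\beta+\beta t^2)}{\alpha-\beta t^2},
\]
so equality holds in \eqref{eq:main}. At $\beta t^2=\alpha/2$ the error equals $|\lambda_1|+2|\lambda_2|$. The pointwise bound on $\Psi$ is therefore attained. We make no claim of sharpness for the conditional expectation.
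\end{ex}

\section{Conclusions}\label{sec:concl}

The error theorem of Liang and Huang follows, in a stronger pointwise form, from the factorization \eqref{eq:factor} and two norm estimates. Their eigenvalue bounds, with two necessary corrections, follow under \eqref{eq:norm} from the identity \eqref{eq:scalar}. As in \cite{LH}, the error analysis concerns the exact residual \eqref{eq:err}, and the probability estimate concerns dense Gaussian sketches. The effects of incomplete factorizations, regularization and sparse sketches in the implemented algorithm remain to be analyzed.

\begin{thebibliography}{99}

\bibitem{BBMH} F.~Balani Bakrani, L.~Bergamaschi, \'A.~Mart\'inez, and M.~Hajarian. Some preconditioning techniques for a class of double saddle point problems. \emph{Numer. Linear Algebra Appl.}, 31(4):e2551, 2024.

\bibitem{BFM} L.~Bergamaschi, M.~Ferronato, and \'A.~Mart\'inez. Triangular preconditioners for double saddle point linear systems arising in the mixed form of poroelasticity equations. arXiv:2505.06043, 2025.

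\bibitem{BMPP} L.~Bergamaschi, \'A.~Mart\'inez, J.~W. Pearson, and A.~Potschka. Spectral analysis of block preconditioners for double saddle-point linear systems with application to PDE-constrained optimization. \emph{Comput. Optim. Appl.}, 91(2):423--455, 2025.

\bibitem{BG} S.~Bradley and C.~Greif. Eigenvalue bounds for double saddle-point systems. \emph{IMA J. Numer. Anal.}, 43(6):3564--3592, 2023.

\bibitem{CNNP} Y.~Chen, Y.~Nakatsukasa, A.~Narendran, and T.~Park. Nystr\"om method for symmetric indefinite matrices. arXiv:2608.20531, 2026.

\bibitem{GM} A.~Gittens and M.~W. Mahoney. Revisiting the Nystr\"om method for improved large-scale machine learning. \emph{J. Mach. Learn. Res.}, 17:1--65, 2016.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.}, 53(2):217--288, 2011.

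\bibitem{LH} S.~Liang and N.~Huang. Randomized inexact block triangular preconditioners for double saddle-point systems in PDE-constrained optimization. arXiv:2609.01031, version of September 2026.

\bibitem{MT} P.-G. Martinsson and J.~A. Tropp. Randomized numerical linear algebra: Foundations and algorithms. \emph{Acta Numer.}, 29:403--572, 2020.

\bibitem{N} Y.~Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.

\bibitem{NP} Y.~Nakatsukasa and T.~Park. Randomized low-rank approximation for symmetric indefinite matrices. \emph{SIAM J. Matrix Anal. Appl.}, 44(3):1370--1392, 2023.

\bibitem{RDW} T.~Rees, H.~S. Dollar, and A.~J. Wathen. Optimal solvers for PDE-constrained optimization. \emph{SIAM J. Sci. Comput.}, 32(1):271--298, 2010.

\bibitem{SST} A.~Sankar, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28(2):446--476, 2006.

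\end{thebibliography}

\end{document}
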